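\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{The}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem*{Problem}{Problem formulation}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newtheorem{Ex}{Example}

\newcommand{\T}{\mathsf{T}}
\renewcommand{\i}{\mathbf{i}}
\renewcommand{\j}{\mathbf{j}}
\renewcommand{\k}{\mathbf{k}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
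\DeclareMathOperator{\Res}{Res}

\begin{document}

\title{Switching Among Quaternionic Pole-Placement Gains: Exact Growth Rates via Companion Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a controllable single-input quaternionic system, the closed-loop poles $\alpha_k+\i\omega_k$, $\omega_k\ge0$, do not determine the feedback gain unless all of them are real. We ask what happens when the controller switches among the gains that assign the same poles, and answer exactly for every system order. Under arbitrary switching, a real number $s$ is the Lyapunov exponent of some trajectory if and only if it is one of the $\alpha_k$ or $\sum_k\arctan(\omega_k/|s-\alpha_k|)\ge\pi/2$. For stable poles, the switched loop is uniformly exponentially stable if and only if their damping angles add up to less than a right angle. We also determine all exponents under a dwell-time constraint, the critical dwell time for stable poles, and the joint spectral radius in discrete time. The proofs use a Hankel form, in general indefinite, that all the closed loops share.
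\end{abstract}

\section{Introduction}
Over $\RR$ and $\CC$, the poles of a controllable single-input loop determine its state-feedback gain. Over the quaternions $\HH$ they do not. A nonreal pole is a \emph{similarity class}, that is, a whole 2-sphere, and a continuum of monic polynomials have their zeros in the same classes \cite{Niven1941,Bolotnikov2015}. Sebek \cite{Sebek2025} showed that each monic polynomial of degree $n$ is the closed-loop companion polynomial of exactly one gain, and took the right spectrum as the design objective. A specification with a nonreal pole is therefore met by a continuum of gains.

This note asks whether those gains are \emph{interchangeable in operation}. A supervisor could use the freedom to reduce the current input, and an on-line design routine could return different representatives of the classes at different calls. The poles would never move, but the loop would be time-varying. For $n=1$ this is harmless, since $|x(t)|$ depends only on the real part of the pole. For $n\ge2$ it can destroy stability.

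Our main result is the complete set of growth rates that such switching can produce for a controllable single-input plant. Under arbitrary switching it is a level set of a sum of $n$ angles (Theorem~\ref{ThArb}). In particular, stable poles with damping ratios $\zeta_1,\dots,\zeta_n$ give a uniformly exponentially stable switched loop exactly when
\begin{equation}\label{EqDamping}
\arccos\zeta_1+\cdots+\arccos\zeta_n<\frac{\pi}{2}.
\end{equation}
For equal damping ratios this reads $\zeta>\cos(\pi/2n)$. Under a positive dwell time, every possible exponent is already produced by a constant gain or by a square wave between two gains, and the critical dwell time is read from one determinant (Theorem~\ref{ThDwell}). In discrete time a second angle sum gives all positive growth factors and the joint spectral radius (Theorem~\ref{ThDisc}). Repeated poles are allowed throughout.

Exact answers of this kind are uncommon. Boundedness under arbitrary switching is undecidable for general matrix pairs in discrete time \cite{BlondelTsitsiklis2000}. The set of all exponents has a qualitative theory \cite{ColoniusKliemann1996}, planar systems admit explicit analysis \cite{Boscain2002,AgrachevMotta2023}, and the largest exponent under a dwell time can be approximated numerically \cite{Chitour2019}. Closest to our setting are the tests for a common quadratic Lyapunov function of \emph{two real} companion matrices \cite{ShortenNarendra2003} and their indefinite version \cite{Mason2007}. Those tests decide whether a certificate exists; they do not give the true growth rates. Over $\HH$, controllable pairs and companion matrices are studied in \cite{Bolotnikov2021,Sebek2025} and periodic systems in \cite{ChengKouXia2019}. To our knowledge, switching among gains with the same right spectrum has not been considered.

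Sections~II and III fix notation and describe the set of gains. Section~IV proves the algebraic identity behind all the results, and Section~V states the switching problem. Sections~VI--VIII solve it for arbitrary switching, dwell time, and discrete time. Section~IX concludes.

\section{Quaternions and Matrices}
\paragraph*{Similarity and classes}
We identify $\CC$ with $\RR+\RR\i\subset\HH$. The class of $\alpha+\i\omega$ is $[\alpha+\i\omega]=\{\alpha+q\omega:\Re q=0,\ |q|=1\}$, a connected set. If $w$ and $q\ne0$ are purely imaginary and orthogonal in $\RR^3$, then $qwq^{-1}=-w$.

\paragraph*{Standard eigenvalues}
For $F=F_1+F_2\j\in\HH^{n\times n}$ with complex $F_1,F_2$, put
\[
\chi(F)=\begin{bmatrix}F_1&F_2\\-\bar F_2&\bar F_1\end{bmatrix}.
\]
The map $\chi$ is an injective homomorphism of real algebras and preserves conjugate transposes. The \emph{standard eigenvalues} of $F$, with multiplicity, form the list
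\[
\Lambda=(\lambda_1,\dots,\lambda_n),\qquad \lambda_k=\alpha_k+\i\omega_k,\quad\omega_k\ge0,
\]
for which the characteristic polynomial of $\chi(F)$ is
\begin{equation}\label{EqN}
N(\lambda)=\prod_{k=1}^n\bigl((\lambda-\alpha_k)^2+\omega_k^2\bigr).
\end{equation}
Their classes make up the right spectrum of $F$ \cite{Rodman2014}. Since $N$ is real, $N(F)=0$.

\paragraph*{Hermitian matrices}
We write $F\succ0$ if $F=F^*$ and $x^*Fx>0$ for all $x\ne0$. A complex positive definite matrix is also positive definite over $\HH$. Sylvester's law of inertia carries over to $\HH$ through $\chi$.

\paragraph*{Polynomials and companion matrices}
The indeterminate of $\HH[\lambda]$ commutes with the coefficients. We evaluate quaternionic polynomials only at real points, where evaluation is multiplicative. A bar on a polynomial conjugates its coefficients. For monic $d=\sum_{k=0}^nd_k\lambda^k$, let $C_d$ be the companion matrix with ones on the superdiagonal and last row $[-d_0,\dots,-d_{n-1}]$. With $v(s)=[1,s,\dots,s^{n-1}]^\T$ and $e_k$ the $k$th unit vector,
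\begin{equation}\label{EqBasic}
(sI-C_d)\,v(s)=e_n\,d(s),\qquad s\in\RR.
\end{equation}

\section{Quaternionic Systems and Their Pole-Placement Gains}
Throughout, the plant is
\[
\dot x=Ax+Bu,\qquad A\in\HH^{n\times n},\quad B\in\HH^n,
\]
and $\mathcal C=[B,AB,\dots,A^{n-1}B]$ is invertible. Let $\ell=e_n^\T\mathcal C^{-1}$. By \cite[Thms.~1 and 5]{Sebek2025}, the rows $\ell,\ell A,\dots,\ell A^{n-1}$ form an invertible matrix $T^{-1}$ with $T^{-1}B=e_n$, and the relation
\begin{equation}\label{EqCompanion}
T^{-1}(A-BK_d)T=C_d
\end{equation}
defines a bijection $d\mapsto K_d$ from monic polynomials of degree $n$ to gains in $\HH^{1\times n}$. The last row of \eqref{EqCompanion} gives
\begin{equation}\label{EqGain}
K_d=\sum_{k=0}^n d_k\,\ell A^k .
\end{equation}
For real $d$ this is the Ackermann gain $\ell\,d(A)$ of \cite{Sebek2025}. Note that $T$ does not depend on $d$.

\begin{Def}[\emph{Gains assigning a spectrum}]
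For a target list $\Lambda$, let $\cK$ be the set of gains $K$ for which $A-BK$ has standard eigenvalues $\Lambda$, and let $\cD=\{d:K_d\in\cK\}$.
\end{Def}

The following description is known; see \cite{JanovskaOpfer2018}.

\begin{Lem}[\emph{Equal modulus on the real axis}]\label{LemD}
A monic $d$ of degree $n$ belongs to $\cD$ iff $|d(s)|^2=N(s)$ for all $s\in\RR$.
\end{Lem}
\begin{proof}
Up to a permutation similarity, $\chi(C_d)$ is the block companion matrix of the $2\times2$ polynomial $\sum_k\chi(d_k)\lambda^k$. Its characteristic polynomial at a real $s$ is therefore $\det\chi(d(s))=|d(s)|^2$.
\end{proof}

Consequently $\cD$ is compact and invariant under $d\mapsto qdq^{-1}$ for $q\ne0$. It contains every product
\begin{equation}\label{EqProducts}
(\lambda-q_1)\cdots(\lambda-q_n),\qquad q_k\in[\lambda_k],
\end{equation}
so it is infinite if some target is nonreal. If a real target $\alpha$ occurs $m$ times, then the sum of the squares of the four real components of $d$ vanishes to order $2m$ at $\alpha$. Hence $(\lambda-\alpha)^m$ divides every $d\in\cD$. In particular, $\cK$ is a single gain when all targets are real.

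\begin{Ex}\label{ExPlant}
The plant used in \cite{Sebek2025} is
\[
A=\begin{bmatrix}1&\i\\ \j&\k\end{bmatrix},\qquad B=\begin{bmatrix}1\\ \k\end{bmatrix},
\]
with $\ell=\frac14[\,1+\i+\j+\k,\ -1+\i-\j+\k\,]$. For $d=(\lambda+1\mp2\i)^2$, formula \eqref{EqGain} gives
\begin{align*}
K_\pm={}&\tfrac14\begin{bmatrix}3-\i-5\j+3\k&1-\i+5\j-9\k\end{bmatrix}\\
&\pm\begin{bmatrix}1-3\i+3\j-\k&1+3\i-\j+\k\end{bmatrix}.
\end{align*}
Both gains assign the stable class $[-1+2\i]$ twice. Their average has the companion polynomial $(\lambda+3)(\lambda-1)$ and does not stabilize the plant.
\end{Ex}

\section{Companion Matrices and Their Common Hankel Form}
In this section all targets are nonreal.

\begin{Def}[\emph{Selection and its Hankel matrix}]
A \emph{selection} is a complex polynomial $p=\prod_k(\lambda-\mu_k)$ with $\mu_k\in\{\lambda_k,\bar\lambda_k\}$, where equal targets receive the same choice. For a complex rational function $\varphi$, put
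\[
\cR(\varphi)=2\i\sum_{z:\,p(z)=0}\Res_z\varphi .
\]
The \emph{Hankel matrix} of $p$ is $H=\cR(vv^\T/N)$, taken entrywise.
\end{Def}

The polynomials $p$ and $\bar p$ are coprime, both lie in $\cD$, and $p\bar p=N$. Let $\cF$ be the real vector space of functions $\psi/N^2$ with $\psi\in\RR[\lambda]$ and $\deg\psi\le4n-2$. The residues of a function in $\cF$ sum to zero, and residues at conjugate points are conjugate. Hence \emph{$\cR$ is real-valued on $\cF$}.

The next lemma and Lemma~\ref{LemSign} below follow Hermite's classical method of quadratic forms \cite{KreinNaimark1981}.

\begin{Lem}[\emph{Properties of $H$}]\label{LemH}
The matrix $H$ is real, symmetric, and invertible, and
\begin{align}
C_{\bar p}H&=HC_p^*,\label{EqAdj}\\
C_pH-HC_p^*&=2\i\,e_ne_n^\T.\label{EqSylv}
\end{align}
If $\mu_k=\lambda_k$ for all $k$, then $H\succ0$.
\end{Lem}
\begin{proof}
The entries of $vv^\T/N$ lie in $\cF$, so $H$ is real and symmetric. By \eqref{EqBasic},
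\[
C_p\,\frac{vv^\T}{N}=\frac{\lambda\,vv^\T}{N}-\frac{e_nv^\T}{\bar p}.
\]
The last term has no pole at a zero of $p$. Thus $G:=C_pH=\cR(\lambda vv^\T/N)$ is a complex symmetric matrix, and $C_{\bar p}H=\bar G=G^*=HC_p^*$. Moreover, $G-\bar G$ is $2\i$ times the sum of all residues of $\lambda vv^\T/N$. That sum is $e_ne_n^\T$, which proves \eqref{EqSylv}.

Let $Hc=0$ with $c\in\CC^n$. Multiplying \eqref{EqSylv} by $c^*$ and $c$ gives $e_n^\T c=0$, and then \eqref{EqSylv} gives $HC_p^*c=0$. So $\ker H$ is $C_p^*$-invariant and orthogonal to $e_n$. It is zero because $(C_p,e_n)$ is controllable.

If all $\mu_k$ lie in the upper half-plane, the residue theorem gives $H=\frac1\pi\int_\RR v(s)v(s)^\T N(s)^{-1}ds\succ0$.
\end{proof}

The key fact is that $H$ ties \emph{every} quaternionic design to the two complex designs $p$ and $\bar p$.

\begin{The}[\emph{Two-term representation}]\label{ThTwo}
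Let all targets be nonreal, and let $p$ be a selection with Hankel matrix $H$. For every $d\in\cD$ there are $X,Y\in\HH^{n\times n}$ such that
\begin{gather}
C_dX=XC_p,\qquad C_dY=YC_{\bar p},\label{EqInter}\\
XHX^*+YHY^*=H.\label{EqTwo}
\end{gather}
\end{The}
\begin{Rem}
Neither $X$ nor $Y$ need be invertible. With repeated targets, $C_d$ need not even be similar to $C_p$.
\end{Rem}
\begin{proof}
\noindent\emph{Step 1: Intertwiners.}
Regard $\HH^n$ as a complex vector space with scalars on the right. Then $C_d$ is a complex-linear operator annihilated by $N=p\bar p$. Since $p$ and $\bar p$ are coprime, $e_n=b_++b_-$ with
\[
\sum_{k=0}^nC_d^kb_+p_k=0,\qquad\sum_{k=0}^nC_d^kb_-\bar p_k=0 .
\]
Put
\begin{align*}
Z&=[b_+,C_db_+,\dots,C_d^{n-1}b_+],\\
Z_p&=[e_n,C_pe_n,\dots,C_p^{n-1}e_n].
\end{align*}
Comparing columns gives $C_dZ=ZC_p^\T$ and $C_pZ_p=Z_pC_p^\T$, and $Z_p$ is invertible. Hence $X=ZZ_p^{-1}$ satisfies $C_dX=XC_p$ and $Xe_n=b_+$. The same construction with $b_-$ and $\bar p$ gives $Y$. This proves \eqref{EqInter}, together with $e_n=Xe_n+Ye_n$.

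\noindent\emph{Step 2: An identity on the real axis.}
For real $s$, apply $(sI-C_d)^{-1}$ to the last equality. By \eqref{EqBasic} and \eqref{EqInter},
\[
v(s)d(s)^{-1}=Xv(s)p(s)^{-1}+Yv(s)\bar p(s)^{-1}.
\]
Multiply each side on the right by its conjugate transpose. Since $v(s)$ is real and $|d(s)|^2=|p(s)|^2=N(s)$,
\begin{align}
\frac{vv^\T}{N}={}&X\frac{vv^\T}{N}X^*+Y\frac{vv^\T}{N}Y^*\nonumber\\
&+X\frac{vv^\T}{p^2}Y^*+Y\frac{vv^\T}{\bar p^{\,2}}X^*.\label{EqFour}
\end{align}

\noindent\emph{Step 3: The cross terms vanish.}
For $\varphi=\varphi_0+\varphi_1\i+\varphi_2\j+\varphi_3\k$ with all $\varphi_m\in\cF$, define
\[
\cL(\varphi)=\cR(\varphi_0)+\cR(\varphi_1)\i+\cR(\varphi_2)\j+\cR(\varphi_3)\k .
\]
Because $\cR$ is real-valued and linear on $\cF$, the map $\cL$ commutes with conjugation and with left and right multiplication by constant quaternions. On complex-valued functions it agrees with $\cR$.

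The entries of $vv^\T/\bar p^{\,2}=vv^\T p^2/N^2$ have components in $\cF$ and have no poles at the zeros of $p$. So $\cL(vv^\T/\bar p^{\,2})=0$, and by conjugation $\cL(vv^\T/p^2)=0$. Applying $\cL$ entrywise to \eqref{EqFour} gives \eqref{EqTwo}.
\end{proof}

\begin{Cor}[\emph{One inequality serves all gains}]\label{CorTransfer}
In the setting of Theorem~\ref{ThTwo}, let $P=H^{-1}$, let $s\in\RR$, and let $f$ be entire with real Taylor coefficients.
\begin{enumerate}[leftmargin=*,noitemsep]
\item If $C_pH+HC_p^*\prec2sH$, then $C_d^*P+PC_d\prec2sP$ for all $d\in\cD$.
\item If $f(C_p)Hf(C_p)^*\prec H$, then $f(C_d)^*Pf(C_d)\prec P$ for all $d\in\cD$.
\end{enumerate}
\end{Cor}
\begin{proof}
Let $\Delta_d$ denote $2sH-C_dH-HC_d^*$ in the first case and $H-f(C_d)Hf(C_d)^*$ in the second. By \eqref{EqInter} and \eqref{EqTwo},
\[
\Delta_d=X\Delta_pX^*+Y\Delta_{\bar p}Y^*.
\]
Here $\Delta_p\succ0$, and so is its complex conjugate $\Delta_{\bar p}$. If $X^*c=Y^*c=0$, then $Hc=0$ by \eqref{EqTwo}, so $c=0$. Therefore $\Delta_d\succ0$.

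In the first case, multiply by $P$ on both sides. In the second, put $F=f(C_d)$. The Schur complements of the two diagonal blocks in
\[
\begin{bmatrix}H&FH\\HF^*&H\end{bmatrix}
\]
are $\Delta_d$ and $H(P-F^*PF)H$. The diagonal blocks are equal, so these complements have the same inertia.
\end{proof}

\begin{Rem}
For $H\succ0$, part 2 says that $C_p$ maximizes the norm of $f(C_d)$ in the metric $P$. This is a counterpart of the extremal theorem of Pt\'ak and Young for contractions annihilated by a given polynomial \cite{PtakYoung1980}. The additional content here is that one form works for all quaternionic gains in the same coordinates, and that it may be indefinite. Indefinite forms are what locate the exponents below the largest one.
\end{Rem}

The hypothesis of part 1 will be checked with the following lemma.

\begin{Lem}[\emph{Angle condition}]\label{LemSign}
Let $(M,b)\in\CC^{n\times n}\times\CC^n$ be controllable. Suppose the eigenvalues $\nu_1,\dots,\nu_n$ of $M$ lie in the open second and fourth quadrants, and the acute angles $\theta_k$ they make with the real axis satisfy $\sum_k\theta_k<\pi/2$. If $MH-HM^*=2\i\,bb^*$, then $MH+HM^*\prec0$.
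\end{Lem}
\begin{proof}
The spectra of $M$ and $M^*$ are disjoint, so the equation determines $H$. After a complex change of basis we may take $(M,b)=(C_p,e_n)$ with $p=\prod_k(\lambda-\nu_k)$. By \eqref{EqSylv}, $H$ is then the Hankel matrix of $p$. Write $p=g+\i h$ with real polynomials $g,h$, so that $g$ is monic and $\deg h<n$.

\noindent\emph{Step 1: Zeros of $g$.}
Let $n_-$ and $n_+$ count the eigenvalues in the second and fourth quadrants. Use the factor $s-\nu_k$ for the former and $\nu_k-s$ for the latter. For real $s$, each factor has an argument in $(-\pi,0)$. The sum $\phi(s)$ of these arguments satisfies $p(s)=(-1)^{n_+}|p(s)|e^{\i\phi(s)}$ and
\begin{gather*}
\phi(-\infty)=-n_-\pi,\qquad\phi(+\infty)=-n_+\pi,\\
\phi(0)=-\textstyle\sum_k\theta_k>-\pi/2 .
\end{gather*}
Thus $\phi$ takes the value $-(m-\frac12)\pi$ on $(-\infty,0)$ for $1\le m\le n_-$, and on $(0,\infty)$ for $1\le m\le n_+$. This produces $n$ distinct real zeros $s_1,\dots,s_n$ of $g$. They are therefore simple, and each of these values is taken exactly once on its half-line. At a zero of $g$,
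\begin{equation}\label{EqPhase}
g'(s_j)h(s_j)=-|p(s_j)|^2\phi'(s_j),
\end{equation}
and the left side is nonzero. The direction of each crossing now gives $s_j\phi'(s_j)<0$.

\noindent\emph{Step 2: Diagonalization of $H$.}
By \eqref{EqAdj},
\[
MH+HM^*=(C_p+C_{\bar p})H=2C_gH,
\]
so the real matrix $C_gH$ is symmetric. Let $U=[v(s_1),\dots,v(s_n)]$, so that $C_gU=U\diag(s_j)$. Then $U^{-1}HU^{-\T}$ commutes with $\diag(s_j)$ and is diagonal. Hence
\[
H=\sum_jw_j\,v(s_j)v(s_j)^\T,\qquad w_j\in\RR .
\]
Write $h(s)=\eta^\T v(s)$. Since $C_p-C_{\bar p}=-2\i\,e_n\eta^\T$, equations \eqref{EqAdj} and \eqref{EqSylv} give $H\eta=-e_n$. Lagrange interpolation gives $e_n=\sum_jv(s_j)/g'(s_j)$. Comparing coefficients and using \eqref{EqPhase},
\[
w_j=\frac{-1}{g'(s_j)h(s_j)}=\frac{1}{|p(s_j)|^2\phi'(s_j)} .
\]
So $s_jw_j<0$ for every $j$, and
\[
C_gH=\sum_js_jw_j\,v(s_j)v(s_j)^\T\prec0.\qedhere
\]
\end{proof}

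\section{Control Problem: Switching at Fixed Poles}
We now let the gain vary in $\cK$:
\begin{equation}\label{EqSwitched}
\dot x(t)=\bigl(A-BK(t)\bigr)x(t),\qquad K(t)\in\cK .
\end{equation}
A signal has \emph{dwell time} $\tau\ge0$ if it is constant on intervals $[t_j,t_{j+1})$ with $t_0=0$, $t_j\to\infty$, and $t_{j+1}-t_j\ge\tau$. The case $\tau=0$ is called \emph{arbitrary switching}. The \emph{exponent} of a nonzero solution is $\limsup_{t\to\infty}t^{-1}\log|x(t)|$. The loop is \emph{uniformly exponentially stable} (UES) if there are $c,\gamma>0$ with $|x(t)|\le ce^{-\gamma t}|x(0)|$ for all admissible signals and all solutions.

\begin{Problem}[\emph{Switching at fixed poles}]
Given $\Lambda$ and $\tau\ge0$, find the set $E_\tau$ of exponents of all nonzero solutions of \eqref{EqSwitched} under all signals with dwell time $\tau$, and decide whether the loop is UES.
\end{Problem}

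By \eqref{EqCompanion}, one fixed change of coordinates turns \eqref{EqSwitched} into $\dot x=C_{d(t)}x$ with $d(t)\in\cD$. The answer therefore depends only on $\Lambda$ and $\tau$, and we work in these coordinates. In discrete time the system is $x_{j+1}=(A-BK_j)x_j$ with $K_j\in\cK$, and the \emph{growth factor} of a solution is $\limsup_j|x_j|^{1/j}$.

\begin{Rem}
The single-input assumption matters. For $A=0$ and $B=I_2$, the matrix $F=\left[\begin{smallmatrix}-1&c\\0&-1\end{smallmatrix}\right]$ and its transpose are closed loops with the same poles for every real $c$. The spectral radius of $e^{\tau F}e^{\tau F^\T}$ is at least $c^2\tau^2e^{-2\tau}$, so no dwell time is safe for all gains.
\end{Rem}

Three elementary lemmas prepare the solution. The first removes real targets.

\begin{Lem}[\emph{Real targets split off}]\label{LemReal}
Let exactly $m$ targets be real, $0<m<n$, and let $d_\RR$ be the monic polynomial with these zeros. Then $d=d_\RR\hat d$ defines a bijection from $\cD$ to the corresponding set for the nonreal targets. There is a real matrix $S$, independent of $d$, with
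\begin{equation}\label{EqBlock}
SC_dS^{-1}=\begin{bmatrix}C_{d_\RR}&e_me_1^\T\\0&C_{\hat d}\end{bmatrix}.
\end{equation}
For each measurable signal with values in $\conv\cD$, the exponents are the real targets together with the exponents of the reduced system $\dot z=C_{\hat d(t)}z$. The loop is UES iff the reduced loop is UES and the real targets are negative. The discrete-time statements hold with positive growth factors and the moduli of the real targets, which must be less than one for stability.
\end{Lem}
\begin{proof}
The bijection follows from Lemma~\ref{LemD} and the divisibility noted after it. Define the unit lower triangular matrix $S$ by
\[
Sv(s)=[1,\dots,s^{m-1},\,d_\RR(s),\dots,s^{n-m-1}d_\RR(s)]^\T .
\]
Both sides of \eqref{EqBlock} send $Sv(s)$ to $sSv(s)-e_nd(s)$, and these vectors span $\HH^n$. This proves \eqref{EqBlock}, which persists under convex combinations.

Write $Sx=(\xi,z)$. Solutions with $z=0$ have the real targets as their exponents. Let $z\neq0$ have exponent $\sigma$. In the variation-of-constants formula for $\xi$, integrate the modes of $C_{d_\RR}$ above $\sigma$ backward from infinity and the others forward from zero. This gives a solution $(\xi,z)$ with exponent $\sigma$. Any other solution with the same $z$ differs by a free response of $C_{d_\RR}$, so its exponent is $\sigma$ or a real target. The stability claim follows from the forward formula. Replacing integrals by sums covers discrete time.
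\end{proof}

\begin{Lem}[\emph{Dichotomy}]\label{LemDich}
Let $V(x)=x^*Px$ with $P=P^*\ne0$, and let $\delta>0$. If $V(y_{j+1})\le V(y_j)-\delta|y_j|^2$ for all $j\ge0$, then either $\limsup_j|y_j|^{1/j}<1$ or $\liminf_j|y_j|^{1/j}>1$.
\end{Lem}
\begin{proof}
Choose $\kappa\in(0,1)$ with $\kappa|V(x)|\le\delta|x|^2$ for all $x$. If $V(y_j)\ge0$ for all $j$, then $\delta|y_j|^2\le V(y_j)\le(1-\kappa)^jV(y_0)$. Otherwise $V(y_j)<0$ from some index on. From then on $-V(y_j)$ grows by a factor of at least $1+\kappa$ per step, and $\|P\|\,|y_j|^2\ge-V(y_j)$.
\end{proof}

\begin{Lem}[\emph{Signed angle sums}]\label{LemAngles}
Let $\theta_k\in[0,\pi/2]$ and $\sum_k\theta_k\ge\pi/2$. Then $\cos\sum_k\varepsilon_k\theta_k$ is nonnegative for some $\varepsilon\in\{\pm1\}^n$ and nonpositive for some $\varepsilon\in\{\pm1\}^n$.
\end{Lem}
\begin{proof}
Always stepping toward $0$ keeps the partial sums in $[-\pi/2,\pi/2]$. For the second claim, take plus signs until the partial sum first lies in $[\pi/2,\pi)$. Stepping toward $\pi$ thereafter keeps it in $[\pi/2,3\pi/2]$.
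\end{proof}

\section{Arbitrary Switching}
For $s\in\RR$, define
\begin{equation}\label{EqTheta}
\Theta(s)=\sum_{k=1}^n\theta_k(s),\qquad\theta_k(s)=\arctan\frac{\omega_k}{|s-\alpha_k|},
\end{equation}
with $\theta_k(\alpha_k)=\pi/2$ even if $\omega_k=0$. Geometrically, $\theta_k(s)$ is the half-angle of the cone with vertex $s$ over the class $[\lambda_k]$.

\begin{The}[\emph{All exponents under arbitrary switching}]\label{ThArb}
For every controllable single-input pair over $\HH$ and every target list $\Lambda$,
\[
E_0=\{s\in\RR:\Theta(s)\ge\pi/2\}.
\]
Each of these exponents is attained by a signal that uses at most two gains. No further exponents arise from measurable signals with values in $\conv\cK$.
\end{The}
\begin{proof}
The claim is immediate if all targets are real. A real target contributes to $\Theta$ only at its own location, so by Lemma~\ref{LemReal} we may assume that no target is real. Each $\alpha_k$ satisfies $\Theta(\alpha_k)\ge\pi/2$ and is attained by a constant gain. Fix $s\notin\{\alpha_1,\dots,\alpha_n\}$.

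\noindent\emph{Step 1: Exclusion when $\Theta(s)<\pi/2$.}
Use the selection
\begin{equation}\label{EqSelection}
p_s(\lambda)=\prod_{\alpha_k<s}(\lambda-\lambda_k)\prod_{\alpha_k>s}(\lambda-\bar\lambda_k).
\end{equation}
By \eqref{EqSylv}, Lemma~\ref{LemSign} applies to $M=C_{p_s}-sI$ and $b=e_n$. Corollary~\ref{CorTransfer} and compactness give $\delta>0$ with
\begin{equation}\label{EqLyap}
C_d^*P+PC_d-2sP\preceq-\delta I
\end{equation}
for all $d\in\cD$, and hence for all $d\in\conv\cD$. For a solution $x$, the function $y(t)=e^{-st}x(t)$ then satisfies $\frac{d}{dt}y^*Py\le-\delta|y|^2$ almost everywhere. Over a unit time interval, $|y|$ changes by at most a fixed factor. Thus Lemma~\ref{LemDich} applies to the samples $y(j)$, with a smaller $\delta$. The exponent of $y$ is nonzero, so that of $x$ is not $s$.

\noindent\emph{Step 2: Two gains whose average has the pole $s$.}
Let $\Theta(s)\ge\pi/2$. For the products \eqref{EqProducts}, $\Re d(s)$ is a continuous function on the connected set $[\lambda_1]\times\cdots\times[\lambda_n]$. At the points with all $q_k\in\CC$, its values are
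\[
c\,\cos\sum_k\varepsilon_k\theta_k(s),\qquad\varepsilon\in\{\pm1\}^n,
\]
where $c=\sqrt{N(s)}\prod_k\operatorname{sign}(s-\alpha_k)$. By Lemma~\ref{LemAngles}, some $d\in\cD$ has $\Re d(s)=0$. Choose a purely imaginary $q\neq0$ orthogonal to $d(s)$, and put $\tilde d=qdq^{-1}\in\cD$. Then $\tilde d(s)=-d(s)$, so by \eqref{EqBasic}
\[
Fv(s)=s\,v(s),\qquad F:=\tfrac12(C_d+C_{\tilde d}).
\]

\noindent\emph{Step 3: Attainment by switching.}
We realize the average by faster and faster switching, a simple case of infinite-time relaxation \cite{Ingalls2003}. On $[j,j+1)$, alternate between the two gains on $2m_j$ equal subintervals. By the Lie product formula, the transition matrix $\Phi_j$ over this interval tends to $e^F$ as $m_j\to\infty$. Choose $m_j$ so large that
\[
R_j:=e^{-(j+1)F}\Phi_je^{jF}-I,\qquad\|R_j\|\le\tfrac12e^{-j^2}.
\]
The matrices $\Psi_j=e^{-jF}\Phi_{j-1}\cdots\Phi_0$ satisfy $\Psi_{j+1}=(I+R_j)\Psi_j$. They converge to an invertible $\Psi$, and $\Psi_j-\Psi=O(e^{-j^2})$. The solution with $x(0)=\Psi^{-1}v(s)$ has
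\[
x(j)=e^{jF}\Psi_j\Psi^{-1}v(s)=e^{js}v(s)+O\bigl(e^{j\|F\|-j^2}\bigr),
\]
so its exponent is $s$.
\end{proof}

\begin{Cor}[\emph{Right-angle criterion}]\label{CorStab}
Let $g\in\RR[\lambda]$ be the coefficientwise real part of $\prod_k(\lambda-\lambda_k)$. Then $\max E_0$ is the largest real zero of $g$, and the following are equivalent.
\begin{enumerate}[leftmargin=*,noitemsep]
\item The loop \eqref{EqSwitched} is UES under arbitrary switching.
\item All $\alpha_k<0$, and \eqref{EqDamping} holds with $\zeta_k=-\alpha_k/|\lambda_k|$.
\item The matrices $A-BK$, $K\in\cK$, have a common strict quadratic Lyapunov function.
\item Every gain in $\conv\cK$ is stabilizing.
\item The single Ackermann gain $\ell\,g(A)$ is stabilizing.
\end{enumerate}
\end{Cor}
\begin{proof}
If all targets are real, there is nothing to prove. Suppose first that none is, and put $\alpha=\max_k\alpha_k$. On $[\alpha,\infty)$ we have $g=\sqrt N\cos\Theta$, and $\Theta$ decreases continuously and strictly from a value at least $\pi/2$ toward $0$. Hence $\beta:=\max E_0$ is the largest real zero of $g$. Real targets are added both to $E_0$ and to the zeros of $g$, so this holds in general.

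By Theorem~\ref{ThArb}, condition 2 is equivalent to $\beta<0$. Each of conditions 1 and 5 implies $\beta<0$. Condition 3 implies 1 and 4. Condition 4 implies 5, because $K_g=\frac12(K_p+K_{\bar p})$ for $p=\prod_k(\lambda-\lambda_k)$.

It remains to derive 3 from 2. Without real targets, take $s=0$ in \eqref{EqLyap}; there $P\succ0$ by Lemma~\ref{LemH}. With real targets, use \eqref{EqBlock}, and add a large multiple of the reduced Lyapunov function to a quadratic Lyapunov function of $C_{d_\RR}$.
\end{proof}

\begin{Rem}
For nonreal targets satisfying condition 2, the Lyapunov function in the original coordinates is $x^*W^{-1}x$, where
\[
W=THT^*=\frac1\pi\int_\RR G_K(s)G_K(s)^*\,ds
\]
and $G_K(s)=(sI-A+BK)^{-1}B$. This is a Gramian taken along the \emph{real} axis. By \eqref{EqBasic} and Lemma~\ref{LemD}, it is the same for all $K\in\cK$.
\end{Rem}

\begin{Ex}[\emph{Example \ref{ExPlant} continued}]\label{ExArb}
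For $n=2$, Theorem~\ref{ThArb} reads
\[
E_0=\{s:|s-\alpha_1|\,|s-\alpha_2|\le\omega_1\omega_2\}.
\]
The first two cases below are the nonreal designs of \cite{Sebek2025}.\\
\emph{(a) Stable:} $\Lambda=(-1+\i,-2+\i)$ gives the interval with endpoints $(-3\pm\sqrt5)/2$. All gains may be interchanged freely, although the worst exponent rises from $-1$ to about $-0.38$.\\
\emph{(b) Critical:} the target polynomial $\lambda^2+2\lambda+2$ corresponds to $\Lambda=(-1+\i,-1+\i)$ and gives $E_0=[-2,0]$. This design lies exactly on the boundary of \eqref{EqDamping}.\\
\emph{(c) Unstable:} $\Lambda=(-1+2\i,-1+2\i)$ gives $E_0=[-3,1]$.\\
\emph{(d) A gap:} $\Lambda=(-1+\i,-4+\i)$ gives the two intervals $5\le(2s+5)^2\le13$.
\end{Ex}

\section{Switching with a Dwell Time}
When stable poles violate \eqref{EqDamping}, stability is recovered by switching slowly enough. We state the result for nonreal targets; Lemma~\ref{LemReal} then covers every other list. For $s\notin\{\alpha_1,\dots,\alpha_n\}$, take $p=p_s$ from \eqref{EqSelection} and define the ordinary complex determinant
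\[
D(s,t)=\det\bigl(e^{2st}I-e^{tC_p}e^{tC_{\bar p}}\bigr).
\]

\begin{The}[\emph{All exponents under a dwell time}]\label{ThDwell}
Let $(A,B)$ be a controllable single-input pair, let all targets be nonreal, and let $\tau>0$.
\begin{enumerate}[leftmargin=*,noitemsep]
\item The set $E_\tau$ contains $\alpha_1,\dots,\alpha_n$. Any other $s\in\RR$ belongs to $E_\tau$ iff $D(s,t)=0$ for some $t\ge\tau$. It is then attained by alternating between $K_{p_s}$ and $K_{\bar p_s}$, holding each for time $t$.
\item If all $\alpha_k<0$, then
\[
\tau_*=\max\{t\ge0:D(0,t)=0\}
\]
exists, and the loop is UES under dwell time $\tau$ iff $\tau>\tau_*$.
\end{enumerate}
\end{The}
\begin{proof}
Constant gains attain the $\alpha_k$. Fix another $s$, and put $p=p_s$ and $M=C_p-sI$. If $D(s,t)=0$ with $t\ge\tau$, the square wave has a monodromy matrix with eigenvalue $e^{2st}$ over the period $2t$. An eigenvector gives a solution with exponent $s$.

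Conversely, suppose $D(s,t)\ne0$ for all $t\ge\tau$. By \eqref{EqAdj},
\begin{align}
\Delta(t)&:=H-e^{tM}He^{tM^*}\nonumber\\
&\phantom{:}=\bigl(I-e^{-2st}e^{tC_p}e^{tC_{\bar p}}\bigr)H.\label{EqDelta}
\end{align}
This Hermitian matrix is nonsingular on $[\tau,\infty)$, so its inertia is constant there.

\noindent\emph{Step 1: $\Delta(t)\succ0$ for large $t$.}
Choose a complex basis in which $M=\diag(M_1,M_2)$, with the spectrum of $M_1$ in the second quadrant and that of $M_2$ in the fourth. One block may be absent. Transform $H$ by the corresponding congruence, and let $(b_1,b_2)$ be the image of $e_n$. Both pairs $(M_m,b_m)$ are controllable, and \eqref{EqSylv} gives
\[
(\i M_m)H_{mm}+H_{mm}(\i M_m)^*=-2b_mb_m^*,\qquad m=1,2.
\]
Since $\i M_1$ and $-\i M_2$ are Hurwitz, $H_{11}\succ0$ and $H_{22}\prec0$. Put $Q(t)=\diag(I,e^{-tM_2})$. As $t\to\infty$, both $e^{tM_1}$ and $e^{-tM_2}$ tend to zero, so
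\[
Q(t)\Delta(t)Q(t)^*\to\diag(H_{11},-H_{22})\succ0 .
\]
Hence $\Delta(t)\succ0$ for large $t$, and therefore for all $t\ge\tau$.

\noindent\emph{Step 2: Exclusion of $s$.}
Apply Corollary~\ref{CorTransfer} with $f(\lambda)=e^{t(\lambda-s)}$. By compactness there is $\delta>0$ such that
\begin{equation}\label{EqDwellLyap}
e^{t(C_d-sI)^*}Pe^{t(C_d-sI)}\preceq P-\delta I
\end{equation}
for all $d\in\cD$ and $t\in[\tau,2\tau]$. Every admissible signal can be cut into constant pieces with lengths in $[\tau,2\tau]$. Sample $e^{-st}x(t)$ at the cuts and apply Lemma~\ref{LemDich}. Between cuts the norm changes by at most a fixed factor, so the exponent of $x$ is not $s$. This proves part 1.

\noindent\emph{Step 3: Stability.}
Let all $\alpha_k<0$ and $s=0$. The set of zeros of $D(0,\cdot)$ in $[0,\infty)$ is closed, contains $0$, and is bounded by the limit in Step~1. So $\tau_*$ exists. If $\tau>\tau_*$, then \eqref{EqDwellLyap} holds with $P\succ0$, which gives UES. If $\tau\le\tau_*$, the square wave with holding time $\tau_*$ is admissible and has a nonzero periodic solution.
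\end{proof}

\begin{Rem}
For distinct targets, diagonalize $C_{p_s}$ and solve \eqref{EqSylv} entrywise. Then \eqref{EqDelta} shows that $D(s,t)=0$ iff the Pick-type determinant
\[
\det\left[\frac{1-e^{t(\mu_j+\bar\mu_k-2s)}}{\mu_j-\bar\mu_k}\right]_{j,k=1}^n
\]
vanishes, where the $\mu_k$ are the zeros of $p_s$.
\end{Rem}

\begin{Ex}[\emph{Example \ref{ExArb} continued}]
For a double target $\mu=\alpha+\i\omega$ with $\omega>0$ and $p=(\lambda-\mu)^2$, the matrix $J=C_p-\mu I$ satisfies $J^2=0$ and $\operatorname{tr}(J\bar J)=4\omega^2$. Hence $e^{-2\alpha t}e^{tC_p}e^{tC_{\bar p}}$ has determinant $1$ and trace $2+4\omega^2t^2$, as does the product in the opposite order. So $D(s,t)=0$ iff $\sinh(|s-\alpha|t)=\omega t$, and
\[
E_\tau=\Bigl\{s:|s-\alpha|\le\frac{\operatorname{arsinh}(\omega\tau)}{\tau}\Bigr\}.
\]
In case (b), every positive dwell time gives UES. In case (c), $\tau_*\approx2.177$ is the positive solution of $\sinh\tau=2\tau$. The gains $K_\pm$ of Example~\ref{ExPlant} form a worst pair.
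\end{Ex}

\section{Discrete-Time Switching}
For $r>0$, define
\[
\Theta_{\rm d}(r)=\sum_{k=1}^n\vartheta_k(r),\qquad
\vartheta_k(r)=\arctan\frac{2r\omega_k}{\bigl|r^2-|\lambda_k|^2\bigr|},
\]
with $\vartheta_k(r)=\pi/2$ when $r=|\lambda_k|$. Recall that the \emph{joint spectral radius} of a bounded matrix family is $\lim_j\sup\|F_j\cdots F_1\|^{1/j}$, where the supremum is over all products of $j$ members.

\begin{The}[\emph{All growth factors in discrete time}]\label{ThDisc}
Let $(A,B)$ be a controllable single-input pair, and let the targets be not all zero. The positive growth factors of $x_{j+1}=(A-BK_j)x_j$, $K_j\in\cK$, form the set
\[
\{r>0:\Theta_{\rm d}(r)\ge\pi/2\}.
\]
Each is attained by a gain sequence of period at most two. The largest of them is the joint spectral radius of $\{A-BK:K\in\cK\}$. It is less than one iff all $|\lambda_k|<1$ and
\[
\sum_{k=1}^n\arctan\frac{2\omega_k}{1-|\lambda_k|^2}<\frac\pi2 .
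\]
\end{The}
\begin{proof}
The case of only real targets is immediate. The joint spectral radius of a bounded block triangular family is the larger of those of its two diagonal blocks. By this fact and Lemma~\ref{LemReal}, we may assume that no target is real. Constant gains attain each $|\lambda_k|$, so fix $r>0$ different from these moduli. For nonreal $\mu=\alpha\pm\i\omega$,
\begin{equation}\label{EqCayley}
\frac{\mu-r}{\mu+r}=\frac{|\mu|^2-r^2\pm2\i r\omega}{|\mu+r|^2}.
\end{equation}

\noindent\emph{Step 1: Exclusion when $\Theta_{\rm d}(r)<\pi/2$.}
Select $\mu_k=\lambda_k$ if $|\lambda_k|<r$, and $\mu_k=\bar\lambda_k$ otherwise. Put
\[
Q=(C_p+rI)^{-1},\quad M=(C_p-rI)Q,\quad b=\sqrt{2r}\,Qe_n .
\]
The pair $(M,b)$ is controllable, because $C_p$ is a polynomial in $M$ and $Q$ is invertible and commutes with $C_p$. Expanding the products and using \eqref{EqSylv},
\begin{align*}
MH-HM^*&=2rQ(C_pH-HC_p^*)Q^*=2\i\,bb^*,\\
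MH+HM^*&=2Q(C_pHC_p^*-r^2H)Q^*.
\end{align*}
By \eqref{EqCayley}, Lemma~\ref{LemSign} applies with the angles $\vartheta_k(r)$, and it gives $C_pHC_p^*\prec r^2H$. Corollary~\ref{CorTransfer} with $f(\lambda)=\lambda/r$ yields
\begin{equation}\label{EqStein}
C_d^*PC_d\prec r^2P,\qquad d\in\cD .
\end{equation}
By compactness, Lemma~\ref{LemDich} applies to $r^{-j}x_j$. So $r$ is not a growth factor.

\noindent\emph{Step 2: Attainment when $\Theta_{\rm d}(r)\ge\pi/2$.}
For the products \eqref{EqProducts}, consider $w=d(-r)^{-1}d(r)$. By \eqref{EqCayley}, the values of $\Re w$ at the points with all $q_k\in\CC$ are $c\cos\sum_k\varepsilon_k\vartheta_k(r)$, with one real constant $c\ne0$ and all sign vectors $\varepsilon$. Lemma~\ref{LemAngles} and connectedness give $d\in\cD$ with $\Re w=0$. Choose $q$ with $qwq^{-1}=-w$, and put $\tilde d=qdq^{-1}$. Then
\[
d(r)=d(-r)w,\qquad\tilde d(r)=-\tilde d(-r)w .
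\]
For $y_\pm=v(r)\pm v(-r)w$, equation \eqref{EqBasic} now gives
\[
C_d\,y_-=r\,y_+,\qquad C_{\tilde d}\,y_+=r\,y_- .
\]
The first entries $1\pm w$ are nonzero. Alternating $K_d$ and $K_{\tilde d}$ thus produces the growth factor $r$.

\noindent\emph{Step 3: Joint spectral radius.}
The function $\Theta_{\rm d}$ is continuous. On $[\max_k|\lambda_k|,\infty)$ it decreases strictly from a value at least $\pi/2$ toward $0$, so there is a largest growth factor $r_*$, and it lies in this interval. The joint spectral radius is at least $r_*$. For $r>r_*$, the selection in Step~1 has $P\succ0$, so \eqref{EqStein} bounds the joint spectral radius by $r$. The stability test follows from the same monotonicity.
\end{proof}

\begin{Rem}
For a compact family closed under adjoints, the joint spectral radius is attained by a product $FF^*$; see \cite{PlischkeWirth2008}. Identity \eqref{EqAdj} supplies this mechanism for the pair $C_p,C_{\bar p}$, and Theorem~\ref{ThTwo} shows that no other gain does worse.
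\end{Rem}

\begin{Ex}
For $\Lambda=(\i\omega,\i\omega)$ with $\omega>0$, the positive growth factors fill $[(\sqrt2-1)\omega,(\sqrt2+1)\omega]$. With both poles held at modulus $0.5$, alternating two gains can make the state grow by a factor of about $1.21$ per step.
\end{Ex}

\section{Conclusion}
For a controllable single-input quaternionic plant, the poles alone determine every growth rate obtainable by switching among the gains that assign them. In continuous time, stable poles remain uniformly exponentially stable under arbitrary switching exactly when their damping angles sum to less than $\pi/2$; otherwise Theorem~\ref{ThDwell} gives the exact dwell-time threshold. These results and their discrete-time counterpart follow from the identity $H=XHX^*+YHY^*$, which reduces a continuum of quaternionic closed loops to one conjugate pair of complex ones.

We have not treated gains with a bounded rate of variation, worst-case disturbance amplification, or bounded families of multi-input gains.

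\end{document}
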